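\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\newtheorem*{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{Moreau Envelope ADMM for Weakly Convex Problems: Counterexamples and a Corrected Convergence Theorem}
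\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirzaeifard, Venkategowda, Jung and Werner state that their Moreau envelope ADMM (MADM) converges to a stationary point of any decentralized weakly convex problem on which its iterates are bounded. This theorem is false, so it has no proof at full strength. With the parameters of the original experiments, MADM has a two-cycle on a scalar phase retrieval problem. Moreover, for every choice of constant parameters, it cycles on a problem whose total objective is strongly convex. We give a short proof of a corrected theorem under the same assumptions on the network, the objectives and the iterates. If both penalties exceed an explicit threshold and the relaxation parameter is of order $1/k$, then every cluster point is stationary. For semialgebraic objectives, all agents converge to one stationary point.
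\end{abstract}

\section{Introduction}
In sensor networks and similar systems, agents often have to fit a common model while communicating only with their neighbors. The alternating direction method of multipliers (ADMM) suits this task, since an iteration costs each agent one proximal step and one exchange of messages. Its convex theory is classical \cite{boyd}. Losses such as that of robust phase retrieval, however, are non-smooth and only weakly convex.

Distributed subgradient methods can handle such losses \cite{chen}. Non-convex analyses of ADMM, by contrast, usually rely on a smooth term to control the dual step \cite{wang,themelis}, and divergence examples are known for decentralized methods \cite{hong}. Zhang and Luo \cite{zhang} stabilize ADMM on smooth constrained problems with a slowly moving proximal center. Zeng, Yin and Zhou \cite{zeng} use such a center in an augmented Lagrangian method for weakly convex objectives. More recently, Du et al.\ \cite{du} run consensus ADMM inside a proximal point loop, using a coordinator and a test on the total objective. Lin et al.\ \cite{lin} prove convergence of fixed-penalty ADMM for non-smooth composite problems under a subtransversality condition, and show that it can fail when this condition is weakened.

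The MADM algorithm of \cite{madm} has a single loop and places a proximal center on each edge of the network. Theorem~1 of \cite{madm} asserts its convergence with constant parameters and with neither smoothness nor an error bound. We disprove that assertion in Section~\ref{sec:counter}. Our positive result, in Section~\ref{sec:proof}, is therefore a corrected theorem and not the original one. It keeps the updates and the three assumptions of \cite{madm}, but changes the conditions on the parameters.

The proof combines known ideas. Its main estimate starts from the usual ADMM energy \cite[App.~A]{boyd} and offsets weak convexity in one block by strong convexity in the other, as in \cite{bayram}. We regard ADMM as tracking a moving solution \cite{ling} on the faster of two time scales \cite{borkar}. The slow center is the device of \cite{zhang}, and its progress is measured by the Moreau envelope argument of Davis and Drusvyatskiy \cite{davis}. The last step is the standard \L ojasiewicz argument \cite{attouch}, with accumulated errors added to the potential as in \cite{li}. No lemma of \cite{madm} is used.

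\noindent\textit{\textbf{Mathematical Notations}}:
Vectors and matrices are bold, norms are Euclidean, and superscripts on vectors count iterations. The imaginary unit is $\mathrm{i}$. The letters $c$ and $C$ denote positive constants that may change between lines.

\section{Problem formulation}
Consider $L\ge2$ agents on an undirected graph $\mathcal G$. Agent $i$ has neighbors $\cN_i$ and holds $f_i:\mathbb R^N\to\mathbb R$. The common task is
\begin{equation}
\min_{\bu\in\mathbb R^N}F(\bu),\qquad F=\sum_{i=1}^Lf_i .
\end{equation}

\begin{definition}
As in \cite{madm}, $f_i$ is $\rho_f$-weakly convex if $h_i=f_i+\rho_f\|\cdot\|^2$ is convex. Its subdifferential is $\partial f_i(\bu)=\partial h_i(\bu)-2\rho_f\bu$. A point $\bu$ is stationary for $F$ if $\mathbf 0\in\sum_i\partial f_i(\bu)$.
\end{definition}

The edge consensus formulation has a variable $\bx_i$ for each agent, a variable $\bz_{i,j}=\bz_{j,i}$ for each edge, and a multiplier $\blam_{i,j}$ for each constraint $\bx_i=\bz_{i,j}$. We place them all in one space, with a block in $\mathbb R^N$ for every ordered pair $(i,j)$ of neighbors. Let $\cX$ be the subspace on which block $(i,j)$ depends only on $i$. Let $\cZ$ be the subspace on which blocks $(i,j)$ and $(j,i)$ agree, and let $\bP$ be the orthogonal projection onto $\cZ$. On a connected graph, $\cX\cap\cZ$ consists of the vectors whose blocks are all equal.

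Put $f(\bx)=\sum_if_i(\bx_i)$ on $\cX$ and $f=+\infty$ elsewhere. For $\bx\in\cX$, the inclusion $\bg\in\partial f(\bx)$ means that $\sum_{j\in\cN_i}\bg_{i,j}\in\partial f_i(\bx_i)$ for all $i$. With
\[
\sigma=2\rho_f/\min_i|\cN_i|,
\]
the function $f+\frac\sigma2\|\cdot\|^2$ is closed and convex. Hence $\partial f$ has a closed graph, and
\begin{equation}\label{eq:hypo}
\langle\bg-\bg',\bx-\bx'\rangle\ge-\sigma\|\bx-\bx'\|^2
\end{equation}
whenever $\bg\in\partial f(\bx)$ and $\bg'\in\partial f(\bx')$.

\section{Moreau envelope ADMM}
Given the penalties $\rho_\lambda,\rho_\beta>0$ of \cite{madm}, write $\rho=\rho_\lambda$ and $\tau=\rho_\beta/2$. The factor $1/2$ appears because each edge occupies two blocks. For $\bz,\bbeta\in\cZ$, the proximal augmented Lagrangian is
\[
\Psi=f(\bx)+\langle\blam,\bx-\bz\rangle+\frac\rho2\|\bx-\bz\|^2+\frac\tau2\|\bz-\bbeta\|^2 .
\]
MADM minimizes $\Psi$ in $\bx$ and then in $\bz$, moves $\bbeta$ toward $\bz$, and takes a dual step. Its iterates thus satisfy
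\begin{subequations}\label{eq:alg}
\begin{align}
\partial f(\bx^{k+1})&\ni-\blam^k-\rho(\bx^{k+1}-\bz^k),\label{eq:x}\\
\bP\blam^{k+1}&=\tau(\bz^{k+1}-\bbeta^k),\label{eq:z}\\
\bbeta^{k+1}&=(1-\eta_k)\bbeta^k+\eta_k\bz^{k+1},\label{eq:b}\\
\blam^{k+1}&=\blam^k+\rho(\bx^{k+1}-\bz^{k+1}).\label{eq:l}
\end{align}
\end{subequations}
If $\rho>\sigma$, both subproblems are strongly convex and \eqref{eq:alg} characterizes the iteration.

In \cite{madm}, $\eta_k$ is a constant $\eta\in(0,2)$. We also consider
\begin{equation}\label{eq:step}
\frac{c_1}{k+1}\le\eta_k\le\frac{c_2}{k+1},\qquad 0<c_1\le c_2 .
\end{equation}
For example, $\eta_k=1/(k+1)$ makes $\bbeta^k$ the average of $\bz^1,\dots,\bz^k$. This needs no additional communication.

A tuple $(\bx,\bz,\bbeta,\blam)$ is stationary for $\Psi$ if
\begin{equation}\label{eq:kkt}
\bx=\bz=\bbeta,\qquad\bP\blam=\mathbf0,\qquad-\blam\in\partial f(\bx).
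\end{equation}
The blocks of $\blam$ then sum to zero, so the common block of $\bx$ is stationary for $F$.

\section{Convergence proof}\label{sec:proof}
We work under the three assumptions of \cite{madm}.

\begin{assumption}\label{a1}
Any two agents are joined by a path in $\mathcal G$.
\end{assumption}
\begin{assumption}\label{a2}
The sequence $(\bx^k,\bz^k,\bbeta^k,\blam^k)$ is bounded, and $\Psi$ is bounded below along it.
\end{assumption}
\begin{assumption}\label{a3}
Every $f_i$ is continuous and $\rho_f$-weakly convex.
\end{assumption}

The statement refuted in Section~\ref{sec:counter} is the following.

\begin{claim}[Theorem 1 of \cite{madm}]
Under Assumptions \ref{a1}--\ref{a3}, MADM with constant $\eta$ converges to a stationary point if, for all $i$,
\begin{equation}\label{eq:old}
\rho_\lambda|\cN_i|>\rho_f,\quad
\frac1\eta\ge\frac12+\frac{\rho_\beta}{\rho_\lambda},\quad
\rho_\lambda\ge\frac{2\sqrt2-1}2\rho_\beta .
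\end{equation}
\end{claim}

Throughout this section, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\min\{\rho_\lambda,\rho_\beta\}\,|\cN_i|>4\rho_f\quad\text{for all }i,
\end{equation}
that is, $\rho>2\sigma$ and $\tau>\sigma$. If the center were frozen at $\bb\in\cZ$, MADM would be ordinary ADMM for the strongly convex problem
\begin{equation}\label{eq:env}
\cM(\bb)=\min_{\bz\in\cZ}\Big\{f(\bz)+\frac\tau2\|\bz-\bb\|^2\Big\}.
\end{equation}
Let $\bp(\bb)$ be its minimizer. Since $\tau>\sigma$, the Moreau envelope $\cM$ is $C^1$ on $\cZ$, with $\nabla\cM(\bb)=\tau(\bb-\bp(\bb))$; see \cite{davis}. We show that the iterates follow $\bp(\bbeta^k)$, which makes \eqref{eq:b} an inexact gradient step on $\cM$.

Call $\bnu$ a \emph{multiplier for} $\bb$ if
\begin{equation}\label{eq:mult}
-\bnu\in\partial f(\bp(\bb)),\qquad\bP\bnu=\tau(\bp(\bb)-\bb).
\end{equation}

\begin{lemma}\label{lem:mult}
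The map $\bp$ is Lipschitz. Every $\bb\in\cZ$ has a multiplier, which can be chosen to stay bounded when $\bb$ ranges over a bounded set.
\end{lemma}
\begin{proof}
Let $\bu$ be the common block of $\bp(\bb)$. Optimality in \eqref{eq:env} gives $\bg_i\in\partial f_i(\bu)$ with $\sum_i\bg_i+\tau\sum_{(i,j)}(\bu-\bb_{i,j})=\mathbf0$. Let $\bg$ have blocks $\bg_{i,j}=\bg_i/|\cN_i|$. Then
\[
\bg+\tau(\bp(\bb)-\bb)\in(\cX\cap\cZ)^\perp=\cX^\perp+\cZ^\perp .
\]
Split this vector by a fixed linear map into $\bw_1\in\cX^\perp$ and $\bw_2\in\cZ^\perp$. Then $\bnu=\bw_1-\bg$ satisfies \eqref{eq:mult}.

Applying \eqref{eq:hypo} to \eqref{eq:mult} at two centers gives $(\tau-\sigma)\|\bp(\bb)-\bp(\bb')\|\le\tau\|\bb-\bb'\|$. The bound on $\bnu$ follows because a finite convex function has bounded subgradients on bounded sets.
\end{proof}

From now on, $\bb$ lies in a fixed closed ball containing all $\bbeta^k$. Multipliers lie in a fixed closed ball containing all $\blam^k$ and the corresponding choices from Lemma~\ref{lem:mult}. The constants in Lemmas \ref{lem:energy} and \ref{lem:track} depend only on the problem, the penalties and the bound on the iterates.

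\begin{lemma}\label{lem:energy}
Let $\bnu$ be a multiplier for $\bb$. Put $\alpha=\frac\rho2-\sigma+\tau(1-\frac\sigma\rho)>0$ and
\begin{align*}
W_k&=\tfrac1{2\rho}\|\blam^k-\bnu\|^2+\alpha\|\bz^k-\bp(\bb)\|^2,\\
D_k&=\|\bx^{k+1}-\bz^k\|^2+\|\bz^k-\bp(\bb)\|^2 .
\end{align*}
Then, for $k\ge1$,
\begin{equation}\label{eq:energy}
W_{k+1}+cD_k\le W_k+C\big(\|\bbeta^{k-1}-\bb\|+\|\bbeta^k-\bb\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon$ be the sum in parentheses. Write $\bx,\bz,\bz_+$ for $\bx^{k+1},\bz^k,\bz^{k+1}$ minus $\bp(\bb)$, and $\bell,\bell_+$ for $\blam^k,\blam^{k+1}$ minus $\bnu$. Put $\Delta=\|\bz_+\|^2-\|\bz\|^2$. By \eqref{eq:hypo}, \eqref{eq:x} and $\bell_+=\bell+\rho(\bx-\bz_+)$,
\begin{align}
\sigma\|\bx\|^2&\ge\langle\bell+\rho(\bx-\bz),\bx\rangle\notag\\
&=\frac{\|\bell_+\|^2-\|\bell\|^2}{2\rho}+\frac\rho2\Delta\notag\\
&\quad+\frac\rho2\|\bx-\bz\|^2+\langle\bell_+,\bz_+\rangle .\label{eq:id}
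\end{align}
Equations \eqref{eq:z} and \eqref{eq:mult} give $\bP\bell=\tau\bz+O(\epsilon)$ and $\bP\bell_+=\tau\bz_++O(\epsilon)$. Therefore
\begin{align*}
\langle\bell_+,\bz_+\rangle&=\tau\|\bz\|^2+\tau\Delta+O(\epsilon),\\
\bP\bx&=\bz_++\tfrac\tau\rho(\bz_+-\bz)+O(\epsilon).
\end{align*}
Since $2\langle\bz_+-\bz,\bz\rangle\le\Delta$, the second line implies
\begin{align*}
\|\bx\|^2&=\|\bx-\bz\|^2+\|\bz\|^2+2\langle\bP\bx-\bz,\bz\rangle\\
&\le\|\bx-\bz\|^2+\|\bz\|^2+(1+\tfrac\tau\rho)\Delta+O(\epsilon).
\end{align*}
Substitution in \eqref{eq:id} yields
\[
W_{k+1}-W_k+(\tfrac\rho2-\sigma)\|\bx-\bz\|^2+(\tau-\sigma)\|\bz\|^2\le C\epsilon .
\]
Both coefficients are positive by \eqref{eq:new}.
\end{proof}

The next two lemmas follow by summing \eqref{eq:energy}. The multiplier is held fixed within each sum, so it need not be unique or depend continuously on $\bb$. Set $\bp^k=\bp(\bbeta^k)$ and define the stationarity and tracking errors
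\begin{align*}
G_k&=\|\bbeta^k-\bp^k\|=\|\nabla\cM(\bbeta^k)\|/\tau,\\
e_k&=\|\bx^{k+1}-\bp^k\|+\|\bz^{k+1}-\bp^k\| .
\end{align*}

\begin{lemma}\label{lem:track}
If $m,T\ge1$ and $\eta_k\le h$ for $k\ge m-1$, then
\[
\sum_{k=m}^{m+T-1}e_k^2\le C(1+T^2h).
\]
\end{lemma}
\begin{proof}
Take $\bb=\bbeta^m$. By \eqref{eq:b}, $\|\bbeta^k-\bb\|=O(Th)$ for $m-1\le k\le m+T$. As $W_m=O(1)$, summing \eqref{eq:energy} gives $\sum_{k=m}^{m+T}D_k=O(1+T^2h)$. The distance $\|\bp^k-\bp(\bb)\|$ is both $O(1)$ and $O(Th)$, so $e_k^2=O(D_k+D_{k+1}+Th)$. Now sum over $k$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Suppose $\eta_k\to0$, and let $(\hat\bx,\hat\bz,\bb,\hat\blam)$ be a cluster point of the iterates. Then $\hat\bx=\hat\bz=\bp(\bb)$, and $\hat\blam$ is a multiplier for $\bb$.
\end{lemma}
\begin{proof}
Let the iterates tend to this point along indices $k_j$. Since $\bbeta^{k+1}-\bbeta^k\to\mathbf0$, we may pass to a subsequence with $k_j>j+1$ and
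\[
\sum_{k=k_j-j-1}^{k_j}\|\bbeta^k-\bb\|\le\frac1j .
\]
Sum \eqref{eq:energy} over $k_j-j\le k<k_j$, using any fixed multiplier for $\bb$. Some index $m_j$ in this range has $D_{m_j}=O(1/j)$, so $\bx^{m_j+1}$ and $\bz^{m_j}$ tend to $\bp(\bb)$. Along a further subsequence, $\blam^{m_j}\to\bnu'$. Taking limits in \eqref{eq:x} at $k=m_j$ and in \eqref{eq:z} at $k=m_j-1$ shows that $\bnu'$ is a multiplier for $\bb$.

Now define $W_k$ with $\bnu'$, so that $W_{m_j}\to0$. Summing \eqref{eq:energy} over $m_j\le k<k_j$ gives $W_{k_j}+cD_{k_j-1}\to0$. Hence $\hat\blam=\bnu'$ and $\hat\bz=\hat\bx=\bp(\bb)$.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a3} and condition \eqref{eq:new} hold.
\begin{enumerate}
\item[(i)] If $\eta_k=\eta\in(0,1]$ is constant, then
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K(G_k^2+e_k^2)\le C\sqrt\eta,
\]
where $C$ depends only on the problem, the penalties and the bound on the iterates.
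\item[(ii)] If $\eta_k$ satisfies \eqref{eq:step}, every cluster point of $(\bx^k,\bz^k,\bbeta^k,\blam^k)$ is stationary in the sense of \eqref{eq:kkt}.
\item[(iii)] If $\eta_k$ satisfies \eqref{eq:step} and $F$ is semialgebraic, then all $\bx_i^k$, $\bz_{i,j}^k$ and $\bbeta_{i,j}^k$ converge to one stationary point of $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $\bp^k$ as a candidate in \eqref{eq:env} for the center $\bbeta^{k+1}$. Whenever $\eta_k\le1$, convexity of the squared norm gives
\begin{align}
\cM(\bbeta^{k+1})&\le f(\bp^k)+\tfrac\tau2\big((1-\eta_k)G_k^2+\eta_ke_k^2\big)\notag\\
&=\cM(\bbeta^k)-\tfrac\tau2\eta_k(G_k^2-e_k^2).\label{eq:descent}
\end{align}

(i) Lemma~\ref{lem:track} with $T=\lceil\eta^{-1/2}\rceil$ bounds the limiting average of $e_k^2$ by $C\sqrt\eta$. Since $\cM(\bbeta^k)$ is bounded, averaging \eqref{eq:descent} gives the same bound for $G_k^2$.

(ii) Lemma~\ref{lem:track} with $m=n^2$ and $T=2n+1$ gives $\sum_{n^2\le k<(n+1)^2}\eta_ke_k^2=O(n^{-2})$. Consequently
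\begin{align*}
V_k&:=\cM(\bbeta^k)+\frac\tau2\sum_{j\ge k}\eta_j\big(2e_j^2+j^{-1/2}\big)\\
&=\cM(\bbeta^k)+O(k^{-1/2}).
\end{align*}
Put $S_k=(G_k^2+e_k^2+k^{-1/2})^{1/2}$. For large $k$, \eqref{eq:descent} becomes
\begin{equation}\label{eq:V}
V_k-V_{k+1}\ge\tfrac\tau2\eta_kS_k^2>0 .
\end{equation}
Thus $V_k$ eventually decreases to a finite limit $V_*$, and $\sum_k\eta_kG_k^2<\infty$.

Since $\bp$ is Lipschitz, $|G_{k+1}-G_k|\le C/k$. Fix $\delta>0$. If $G_k\ge2\delta$, then $G_j\ge\delta$ for $k\le j\le(1+\delta/C)k$. By \eqref{eq:step}, these indices contribute to $\sum_j\eta_jG_j^2$ at least a positive amount independent of $k$. The tails of this series tend to zero, so this happens for only finitely many $k$. Hence $G_k\to0$. At a cluster point we therefore have $\bb=\bp(\bb)$, and Lemma~\ref{lem:cluster} gives \eqref{eq:kkt}.

(iii) The envelope $\cM$ is semialgebraic by the Tarski--Seidenberg theorem. We use the \L ojasiewicz inequality \cite[Thm.~3.1]{bolte}: near a critical point $\bb$ of a $C^1$ semialgebraic function $\cM$, one has $|\cM-\cM(\bb)|^\theta\le C\|\nabla\cM\|$ for some $\theta\in[\frac12,1)$.

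The cluster points of $\bbeta^k$ form a compact set of critical points on which $\cM=V_*$. Taking a finite cover and the largest exponent, we obtain $|\cM(\bbeta^k)-V_*|^\theta\le CG_k$ for large $k$. It follows that
\[
(V_k-V_*)^\theta\le C(G_k+k^{-\theta/2})\le CS_k .
\]
By \eqref{eq:V} and concavity of $t\mapsto t^{1-\theta}$,
\[
(V_k-V_*)^{1-\theta}-(V_{k+1}-V_*)^{1-\theta}\ge c\,\eta_kS_k .
\]
Hence $\sum_k\eta_kS_k<\infty$. Since $\|\bbeta^{k+1}-\bbeta^k\|\le\eta_k(G_k+e_k)\le2\eta_kS_k$, the centers converge. By (ii), $\bx^k$ and $\bz^k$ have the same limit.
\end{proof}

\begin{remark}
Part (iii) covers the robust phase retrieval objective of \cite{madm}. The result \cite[Thm.~2.9]{attouch} invoked in \cite{madm} also requires an inequality of \L ojasiewicz type, although the Claim assumes none. We do not prove that semialgebraicity or the bound on $\rho_\beta$ is necessary, and we do not assert that the dual sequence has a single limit.
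\end{remark}

\section{Counterexamples}\label{sec:counter}
Both examples have two agents joined by one edge, so $\cX$ is the whole space and $\bP$ averages the two blocks. Their orbits are periodic, so Assumption~\ref{a2} holds. The first uses the loss and the parameters of the experiments in \cite{madm}. It is an instance of the oscillation of augmented Lagrangian methods on non-convex quadratics \cite{wang,zeng}.

\begin{proposition}\label{prop:two}
Let $f_1(u)=f_2(u)=5|u^2-1|$, $\rho_f=5$, $\rho_\lambda=20$, $\rho_\beta=1$ and $\eta=1.1$. Then
\[
\bx^k=(-1)^k\big(\tfrac12,-\tfrac12\big),\quad\blam^k=10\bx^k,\quad\bz^k=\bbeta^k=\mathbf0
\]
is an orbit of MADM that satisfies every hypothesis of the Claim. Neither agent has a stationary cluster point.
\end{proposition}
\begin{proof}
The function $f_i(u)+5u^2=\max\{5,10u^2-5\}$ is convex. Condition \eqref{eq:old} reads $20>5$, $1/1.1\ge0.55$ and $20\ge\sqrt2-\frac12$. As $\rho=20>\sigma=10$, it suffices to check \eqref{eq:alg}. We have
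\[
-\blam^k-20\bx^{k+1}=-10\bx^{k+1}=\nabla f(\bx^{k+1}),
\]
which is \eqref{eq:x}. Both sides of \eqref{eq:z} and of \eqref{eq:b} vanish, and $\blam^{k+1}-\blam^k=20\bx^{k+1}$ is \eqref{eq:l}. Each agent alternates between $\pm\frac12$, whereas the stationary points of $F$ are $0$ and $\pm1$.
\end{proof}

The example locates the error in the original proof. Lemma~2 of \cite{madm} bounds $\|\blam^{k+1}-\blam^k\|^2$ by a multiple of the squared increments of $\bz$ and $\bbeta$, which here reads $200\le0$. Equation \eqref{eq:z} controls only $\bP\blam$, and leaves the difference of the two multipliers on an edge free.

The same orbit exists for every $\rho_\beta$ and every sequence $\eta_k$. Since $\rho_\lambda|\cN_i|=4\rho_f$ here, the strict bound on $\rho_\lambda$ in \eqref{eq:new} cannot be relaxed.

The second example shows that no other choice of constants in terms of $\rho_f$ and the graph rescues the Claim, even for the sequences $\bz^k$ and $\bbeta^k$. We look for a cycle on the roots of unity, as was done for the heavy-ball method in \cite{goujaud}.

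\begin{proposition}\label{prop:all}
For any $\rho_f,\rho_\lambda,\rho_\beta>0$ and any constant $\eta>0$, there are $\rho_f$-weakly convex quadratics $f_1,f_2$ on $\mathbb R^2$, with strongly convex sum, for which MADM has a periodic orbit with the following property. At every iteration $\bx_1^k\ne\bx_2^k$, and none of $\bx_1^k,\bx_2^k,\bz_{1,2}^k,\bbeta_{1,2}^k$ is stationary for $F$.
\end{proposition}
\begin{proof}
Decreasing $\rho_f$ only strengthens the statement, so assume $\rho>\sigma$. With the upper sign for agent 1 and the lower sign for agent 2, take
\[
f_i(u,v)=\tfrac12(au^2\pm2quv+rv^2),
\]
where the real numbers $a,q,r$ are chosen below. For a large integer $n$, put $\omega=2\pi/n$, $\zeta=e^{\mathrm i\omega}$, $w=1-\zeta^{-1}$ and
\begin{gather*}
B=\frac{\eta\zeta}{\zeta-1+\eta},\qquad\Lambda=\tau\Big(1-\frac B\zeta\Big),\\
U=1+\frac{w\Lambda}\rho,\qquad A=\frac{\Lambda+\rho w}U,\qquad R=\frac\rho w .
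\end{gather*}
For any $Y\in\mathbb C$, the complex sequences
\begin{align*}
\bx_i^k&=\zeta^k(U,\pm Y),&\bz_{1,2}^k&=\zeta^k(1,0),\\
\blam_{i,j}^k&=\zeta^k(\Lambda,\pm RY),&\bbeta_{1,2}^k&=\zeta^k(B,0)
\end{align*}
satisfy \eqref{eq:z}--\eqref{eq:l} by substitution. Given \eqref{eq:l}, condition \eqref{eq:x} is $\nabla f(\bx^{k+1})+\blam^{k+1}+\rho(\bz^{k+1}-\bz^k)=\mathbf0$, that is,
\[
(a+A)U+qY=0,\qquad qU+(r+R)Y=0 .
\]
These equations hold with $Y=-qU/(r+R)$, provided that
\begin{equation}\label{eq:det}
(a+A)(r+R)=q^2 .
\end{equation}

As $n\to\infty$, we have $U=1+O(\omega^2)$ and
\[
A=\mathrm i\Big(\rho+\frac\tau\eta\Big)\omega+O(\omega^2),\qquad
R=\frac\rho2\Big(1-\mathrm i\cot\frac\omega2\Big).
\]
Thus $s=-\operatorname{Im}A/\operatorname{Im}R=(1+\frac\tau{\rho\eta})\omega^2+O(\omega^3)$ is positive for large $n$. Choose
\[
r=\omega^{-2},\quad a=s(r+\tfrac\rho2)-\operatorname{Re}A,\quad q=\sqrt s\,|r+R| .
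\]
Then $a+A=s\,\overline{(r+R)}$, which proves \eqref{eq:det}. Moreover, $a\to1+\frac\tau{\rho\eta}$ and
\[
a-\frac{q^2}r=-\operatorname{Re}A-\frac{s\rho}2-\frac{s|R|^2}r=O(\omega^2).
\]
Since $f_i=\frac r2(v\pm qu/r)^2+\frac12(a-q^2/r)u^2$, both functions are $\rho_f$-weakly convex for large $n$. Their sum $au^2+rv^2$ is strongly convex, and the origin is its only stationary point.

For these functions, \eqref{eq:alg} is linear with real coefficients. Multiplying the complex solution by $\gamma\in\mathbb C$ and taking real parts therefore gives an $n$-periodic orbit of MADM. The numbers $U,Y,B$ are nonzero. Choose $\gamma$ outside the finitely many lines $\operatorname{Re}(\gamma\zeta^k\xi)=0$, where $\xi\in\{1,U,Y,B\}$. The resulting orbit has the stated property.
\end{proof}

Taking $|\gamma|$ small puts this cycle arbitrarily close to the solution. One may then add the convex function $2\rho_f\max\{u^2+v^2-1,0\}$ to each $f_i$. This makes the local objectives coercive and leaves the orbit unchanged.

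\section{Conclusions}
Weak convexity and bounded iterates do not ensure convergence of MADM with constant parameters, so Theorem~1 of \cite{madm} does not hold. With penalties satisfying \eqref{eq:new}, a constant relaxation parameter still gives approximate stationarity on average. A relaxation parameter of order $1/k$ makes every cluster point stationary for the whole original class of objectives, and gives a single primal limit in the semialgebraic case. All three conclusions rest on one energy inequality and one descent inequality for the Moreau envelope.

\end{document}
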